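# Explaining Negative Query Answers through Mappings: A Classification for $\mathcal{ALCHI}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing answer in ontology-based data access can be explained by facts whose addition would produce it. In *DL-Lite*, reasoning about such explanations is polynomial in the size of the data, because queries are first-order rewritable. We prove a converse for systems in which the facts are added to a source database that is linked to the ontology by a mapping. Fix any $\mathcal{ALCHI}$ TBox and any union of conjunctive queries. Whether a fact belongs to a subset minimal explanation is decidable for all mappings if and only if the query is first-order rewritable on consistent data. In every other case, it is undecidable for a fixed mapping that builds identifiers from pairs of values. For mappings that build identifiers from single values, we obtain an effective trichotomy. In the worst case over such mappings and over abducible signatures, the data complexity is polynomial given a consistency oracle, NP-complete, or $\Sigma_2^{\mathsf P}$-complete. The same trichotomy holds for the existence of explanations, provided that some ABox is inconsistent with the TBox.

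## 1. Introduction

An ontology-based data access (OBDA) system has three layers. The data reside in a source database, a mapping translates them into assertions, and queries are answered by reasoning over these assertions and an ontology (Poggi et al., 2008). The usual ontology language, *DL-Lite*, makes every query *first-order rewritable*: the ontology can be compiled into the query (Calvanese et al., 2007). Tractable query answering does not require this property. In $\mathcal{EL}$, for example, answering is polynomial in the data although many queries have no rewriting.

Users also need to know why an expected answer is absent. Calvanese, Ortiz, Šimkus, and Stefanoni (2013) treat this as abduction. An explanation is a set of facts, possibly about new individuals, that produces the answer without causing inconsistency. They show that in *DL-Lite*$_{\mathcal A}$ all minimal explanations come from instantiating the rewriting, so that all their reasoning tasks are polynomial in data complexity. They ask what happens in $\mathcal{EL}$ and in more expressive logics.

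We determine whether rewritability is *necessary* for explanation. We express explanations over the source database, where an OBDA system is actually updated, and we classify every pair $Q$ of an $\mathcal{ALCHI}$ TBox and a union of conjunctive queries (UCQ). The central task is $\subseteq$-REL: does a given fact occur in some subset minimal explanation? The *width* of a mapping is the largest number of source values from which it builds an identifier. Width two arises, for instance, from a table with a two-column key. Our results, collected in Table 4.1, are as follows.

- If $Q$ is rewritable on consistent data, then for every mapping all tasks are polynomial in data complexity, given an oracle for consistency.
- If $Q$ is not rewritable, then $\subseteq$-REL is **undecidable** for some fixed mapping of width two, with all source predicates abducible (Theorem 5.2).
- For mappings of width at most one, the worst-case data complexity of $\subseteq$-REL for a non-rewritable $Q$ is NP-complete if answering $Q$ is tractable, and $\Sigma_2^{\mathsf P}$-complete otherwise (Theorem 4.3). The same holds for existence of explanations if some ABox is inconsistent with the TBox.

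One can compute which case applies to $Q$. The lower bounds choose the mapping, while the upper bounds hold for all mappings of the stated width. In particular, the upper bounds apply to the mapping-free setting of Calvanese et al. (2013).

In Section 3, we show that every non-rewritable query can simulate undirected reachability on consistent data. In Section 4, we show that at width one relevance always has witnesses of polynomial size. In Section 5, we show that at width two undirected reachability suffices to simulate a counter machine.

## 2. Preliminaries

In this section, we fix the languages we use and recall two results on constraint satisfaction.

### 2.1 Ontologies and Queries

The logic $\mathcal{ALCHI}$ has Boolean concept constructors, existential and universal restrictions, inverse roles, and concept and role inclusions, with the standard semantics. An *ABox* is a finite set of facts $A(c)$ and $P(c,d)$ over concept and role names.

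An *ontology-mediated query* (OMQ) is a pair $Q=\langle\mathcal T,q\rangle$ of an $\mathcal{ALCHI}$ TBox and a Boolean UCQ. The query may mention individuals, so a missing tuple is handled by substituting it for the answer variables. ABoxes range over the predicates of $Q$. An ABox $D$ *entails* $Q$ if $q$ holds in all models of $\langle\mathcal T,D\rangle$. We write $\mathsf{Cons}$ for the class of ABoxes consistent with $\mathcal T$, and $\mathsf{Neg}\subseteq\mathsf{Cons}$ for the class of ABoxes that do not entail $Q$. *Answering* $Q$ means deciding entailment for ABoxes promised to be consistent.

**Definition 2.1.** *$Q$ is* rewritable *if, for some $b$, every consistent ABox that entails $Q$ has a subset of at most $b$ facts that entails $Q$.*

Entailment is preserved by homomorphisms that fix the individuals of $q$. Hence $Q$ is rewritable iff some UCQ computes it on all consistent ABoxes. We shall see in Section 3.4 that allowing arbitrary first-order rewritings gives the same notion.

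### 2.2 Mappings

A *source database* is a finite set of facts over a finite relational schema and an infinite set of *values*. The individuals of $q$ are taken to be values. A *mapping* $\mathcal M$ is a finite set of rules $\varphi\to\beta$. The body $\varphi$ is a possibly empty conjunction of source atoms over variables and values. The head $\beta$ is an atom over the predicates of $Q$. Its arguments are values, variables of $\varphi$, or terms $f(t_1,\dots,t_r)$ in which each $t_i$ is a value or a variable of $\varphi$.

Ground terms $f(a_1,\dots,a_r)$ serve as individual names, distinct from each other and from values. The ABox $\mathcal M(W)$ consists of the heads of all rule instances whose bodies hold in the database $W$. We say that $W$ is consistent, or entails $Q$, if this is true of $\mathcal M(W)$. The *width* of $\mathcal M$ is the largest arity of a function symbol in it, or $0$ if there is none.

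### 2.3 Constraint Satisfaction

All structures are finite and relational, and their tuples are called *edges*. We write $I\to H$ if there is a homomorphism from $I$ to $H$. Distances and cycles are taken in the incidence multigraph, with length counted in edges of the structure. In particular, an edge with a repeated element is a cycle of length one. The *girth* is the length of a shortest cycle.

A *core* is a structure all of whose endomorphisms are automorphisms. Every structure is homomorphically equivalent to a core. For all $B$ and $B'$, the *exponential* $B^{B'}$ is a computable structure such that $I\to B^{B'}$ iff $I\times B'\to B$.

A *critical obstruction* of $H$ is a structure that does not map to $H$ although all its proper substructures do. If these have bounded size, then $H$ has *finite duality*.

**Proposition 2.1** (Larose, Loten, & Tardif, 2007, Lemma 2.4 and Theorem 6.1). *A structure has finite duality iff its critical obstructions have bounded diameter. This property is decidable.*

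For a finite non-empty set $L$, a homomorphism $p$ from the direct power $H^L$ to $H$ is a *polymorphism*. Its *diagonal* is the map $a\mapsto p(a,\dots,a)$, and $p$ is *idempotent* if this map is the identity. We call a core $H$ *hard* if it has disjoint non-empty subsets $U_0,U_1$ with the following property. Every idempotent polymorphism $p:H^L\to H$ has a *deciding coordinate* $s\in L$, meaning that $p(g)\in U_i$ whenever $g\in(U_0\cup U_1)^L$ and $g(s)\in U_i$.

The next result is the CSP dichotomy theorem, in the form conjectured by Bulatov, Jeavons, and Krokhin (2005).

**Proposition 2.2** (Bulatov, 2017; Zhuk, 2020). *If a core $H$ is not hard, then $I\to H$ is decidable in time polynomial in $I$.*

Hardness is decidable, since it is equivalent to the absence of an idempotent six-ary Siggers polymorphism (Bulatov & Jeavons, 2001; Siggers, 2010).

## 3. Explaining Negative Answers over Data Sources

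We now extend the definitions of Calvanese et al. (2013) to mappings. Their setting is the case of the identity mapping.

**Definition 3.1.** *Fix an OMQ $Q$, a mapping $\mathcal M$, and a set $\Sigma$ of* abducible *source predicates. An* explanation *for a database $S$ is a finite set $\mathcal E$ of $\Sigma$-facts, over arbitrary values, such that $S\cup\mathcal E$ is consistent and entails $Q$.*

Given $S$, the problem EXIST asks whether there is an explanation. Given also a $\Sigma$-fact $\alpha$, the problems REL and NEC ask whether $\alpha$ occurs in some explanation and in all explanations, respectively. The problem REC asks whether a given set is an explanation. The prefixes $\subseteq$ and $\leq$ restrict these problems to subset minimal and cardinality minimal explanations. Throughout, $Q$, $\mathcal M$, and $\Sigma$ are fixed, so all bounds concern data complexity.

**Example 3.1.** Let $\mathcal T=\{\exists\mathsf{hasPart}.\mathsf{Recalled}\sqsubseteq\mathsf{Recalled}\}$ and $q=\mathsf{Recalled}(\mathit{car})$. Parts are identified by a maker and a number, which gives a mapping of width two:

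$$\begin{aligned}
\mathsf{Uses}(x,m,n)&\to\mathsf{hasPart}(x,f(m,n)),\\
\mathsf{Contains}(m,n,m',n')&\to\mathsf{hasPart}(f(m,n),f(m',n')),\\
\mathsf{Notice}(m,n)&\to\mathsf{Recalled}(f(m,n)).
\end{aligned}$$

Let $S=\{\mathsf{Uses}(\mathit{car},a,1),\mathsf{Notice}(a,2)\}$ and $\Sigma=\{\mathsf{Contains}\}$. Every simple $\mathsf{Contains}$-path from $(a,1)$ to $(a,2)$ is a subset minimal explanation, so these explanations have unbounded size. □

An explanation $\mathcal E$ is a *witness* for $\alpha$ if $S\cup(\mathcal E\setminus\{\alpha\})$ does not entail $Q$.

**Proposition 3.1.** *A fact is $\subseteq$-relevant iff it has a witness.*

*Proof.* Subsets of consistent databases are consistent, so a minimal explanation is a witness for each of its facts. Conversely, by monotonicity, every minimal explanation inside a witness for $\alpha$ contains $\alpha$. □

### 3.1 Forbidden Patterns

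We use the word *instance* for both ABoxes and databases. Fix a finite set $C$ of *constants*, and call all other elements *anonymous*. Let $\mathsf{gr}(D)$ be the set of *ground* facts of $D$, that is, those mentioning only constants. A *colouring* of $D$ assigns colours from a finite palette to the constants and to the elements of $D$.

A *pattern* is a finite set of atoms over variables and constants, with prescribed colours for some of its variables and for some constants. It *occurs* in a coloured instance if some assignment to its variables makes all atoms true and all colours as prescribed. Given a finite set of forbidden patterns, a colouring is *good* if none of them occurs. The instances that have a good colouring form a *pattern class*. Such a class is closed under taking preimages of homomorphisms that fix $C$.

**Proposition 3.2.** *$\mathsf{Neg}$ and $\mathsf{Cons}$ are pattern classes, computable from $Q$. Their preimages under a mapping of width at most one are pattern classes as well.*

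*Proof.* Bienvenu, ten Cate, Lutz, and Wolter (2013, Theorems 1 and 3) effectively translate every OMQ without individuals into a monadic disjunctive Datalog program that is equivalent on non-empty ABoxes.

Let $C$ be a non-empty set containing the individuals of $q$. Replace each individual $c$ in $q$ by a variable $x_c$ with a fresh marker atom $K_c(x_c)$, and add $K_c(c)$ to the data for every $c\in C$. This preserves entailment and non-entailment, and makes the translation applicable.

As colours, take the sets of monadic intensional predicates. Forbid every coloured rule body that violates a rule or derives the goal. A variable occurring in no data atom ranges over the active domain, so we add a data atom containing it, in all possible ways. Finally, remove each marker $K_c(x)$ by substituting $c$ for $x$, and discard the patterns in which these substitutions conflict. This defines $\mathsf{Neg}$. For $\mathsf{Cons}$, use the query $\exists x\,A(x)$ with $A$ fresh.

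For a mapping of width at most one, colour a value $a$ by the tuple of the colours of $a$ and of all terms $f(a)$. In each pattern, unify every atom with the head of a fresh copy of a mapping rule and replace it by the body, in all possible ways. Source variables may be unified only with source variables and values. Every colour condition now concerns a term $t$ or $f(t)$ with $t$ a source variable or a value, so it is a condition on the new colour of $t$. □

Let $k\ge1$ bound the number of atoms in the forbidden patterns. A *cell* is a non-empty set of at most $k$ atoms over variables and constants, such that every atom contains a variable and the atoms are connected through shared variables. Cells are considered up to renaming of variables. A *match* of a cell sends its variables to anonymous elements and its atoms to facts. A *coloured cell* also prescribes the colours of all its variables.

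The *profile* of a coloured instance consists of the colours of the constants, the ground facts, and the coloured cells that have a match. We write $\pi'\le\pi$ if two profiles agree on the first component and the other components of $\pi'$ are included in those of $\pi$.

**Lemma 3.3.** *If a good colouring has profile $\pi$, then every colouring of any instance with profile at most $\pi$ is good. This remains true when $C$ or $k$ is enlarged.*

*Proof.* Suppose that a forbidden pattern occurs in the latter instance. Substitute constants for the variables that are sent to constants. The atoms then split into ground facts and variable-disjoint coloured cells. Each of these is present in the former instance, so the pattern occurs there too. □

### 3.2 Networks and Sparse Lifts

A *network* is a structure with one relation $R_P$ for each cell $P$, whose positions correspond to the variables of $P$. For an instance $D$, the network $D^\sharp$ has an edge $R_P(\vec a)$ for each match $\vec a$ of $P$. For a network $I$, the instance $I^\flat$ is the union of the sets $P(\vec a)$ over all edges $R_P(\vec a)$. The elements of $I$ are regarded as anonymous. Every edge of $I$ is an edge of $(I^\flat)^\sharp$. Isolated elements play no role, and we add one wherever needed to keep a domain non-empty.

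Fix a number $m$. A network $J$ *forces* $I$ if, for every $m$-colouring of $J$, there is an $m$-colouring of $I$ in which every edge has the same relation symbol and tuple of colours as some edge of $J$. Forcing is transitive, and $I\to J$ implies that $J$ forces $I$. If $J$ forces $I$ and $J\to B$ with $|B|\le m$, then $I\to B$.

A *lift* of $K$ is a network $K'$ on $K\times\{1,\dots,n\}$ whose projection to $K$ is a homomorphism. It is *dense* if, for every edge $R(a_1,\dots,a_r)$ of $K$ and all index sets $N_1,\dots,N_r$ of size at least $n/m$, it has an edge $R((a_1,i_1),\dots,(a_r,i_r))$ with $i_j\in N_j$ for all $j$. A dense lift forces $K$: give each $a$ a most frequent colour among its copies.

The following is a form of the Erdős-type lemma of Feder and Vardi (1998).

**Lemma 3.4.** *Fix $m$, $k$, and $r$. Every network with $s\ge1$ edges of arity at most $r$ has a dense lift of girth greater than $k$, with $n$ polynomial in $s$.*

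*Proof.* Let $c=16rm^r$ and $n=4k(scr^2)^k$. For each edge, draw $cn$ lifted edges independently and uniformly.

For a fixed edge and fixed sets $N_j$, the expected number of draws with indices in these sets is at least $16rn$. By the Chernoff bound, there are at most $8rn$ such draws with probability at most $e^{-2rn}$. The probability that this happens for some edge and some sets is at most $s2^{rn}e^{-2rn}<1/2$.

The expected number of cycles of length $\ell$ among the draws is at most $(scn)^\ell r^{2\ell}n^{-\ell}$. The sum over $\ell\le k$ is at most $n/4$, so with probability at least $3/4$ there are at most $n$ such cycles. Take an outcome that is favourable in both respects, and delete one draw from each short cycle. The result is still dense. □

Let $W$ be a coloured instance. The *type* of an anonymous element $v$ is the set of pairs $(P,x)$ such that the coloured cell $P$ has a match sending $x$ to $v$. It determines the colour of $v$. Let $W/{\sim}$ be the image of $W^\sharp$ under the map that sends each element to its type.

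**Lemma 3.5.** *Let $J\to W/{\sim}$, where $J$ has girth greater than $k$, and colour $J^\flat$ through this homomorphism. Then every coloured cell with a match in $J^\flat$ has a match in $W$.*

*Proof.* We first consider coloured instances $W_1,W_2$ that share only the constants and one anonymous element $v$, which has the same type in both. We claim that taking their union changes no types.

Consider a match in $W_1\cup W_2$ that sends a variable $x$ into $W_1$. Let $P_2$ consist of the atoms that are not sent to facts of $W_1$, and suppose it is non-empty. Since the cell is connected, each connected part of $P_2$ has a variable that is sent to $v$. Identifying all such variables turns $P_2$ into a member of the type of $v$. So $P_2$ can be matched in $W_1$ with these variables still sent to $v$. Its other variables occur only in $P_2$. We thus obtain a match in $W_1$ with the same image of $x$. The claim follows by symmetry.

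Now, the facts used by a match in $J^\flat$ come from a connected set of at most $k$ edges. By the girth assumption, this set is a tree. Order its edges so that each edge after the first shares exactly one element with the earlier ones. For each edge, take a fresh copy of $W$ and a match in it with the types prescribed by the homomorphism. Glue the copies successively at the shared elements. The given coloured cell has a match in the result, and by the claim every type in the result is a type of $W$. □

### 3.3 The Templates of a Query

We next describe $Q$, on consistent data, by finitely many constraint satisfaction problems. The constructions in this subsection and the next use only that $\mathsf{Neg}\subseteq\mathsf{Cons}$ are pattern classes. We choose common parameters $C$ and $k$ for the two.

For the profile $\pi$ of a good colouring, the instances that have a colouring with profile at most $\pi$ form a *block*. By Lemma 3.3, a pattern class is the union of its finitely many blocks. A block is closed under subsets and under unions that are disjoint outside $C$.

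For a block $X$ with profile $\pi$, let $G_X$ be the set of ground facts of $\pi$. Let $B_X$ be the union of the networks $W/{\sim}$ over all coloured $W$ with profile at most $\pi$. There are finitely many types, and disjoint unions do not change them. Hence $B_X=W/{\sim}$ for a single such $W$.

These objects are computable. A profile is realized by an instance of bounded size, obtained by keeping one match for each of its cells. The same holds for an edge of $B_X$: keep its own match and one match for each member of each of its types. In the rest of Section 3, $m$ is at least the size of every $B_X$.

**Lemma 3.6.** *For every block $X$:*

1. *$D\in X$ iff $\mathsf{gr}(D)\subseteq G_X$ and $D^\sharp\to B_X$.*
2. *If $J\to B_X$ and $J$ has girth greater than $k$, then $G_X\cup J^\flat\in X$.*

*Proof.* If $D\in X$, map its anonymous elements to their types. Conversely, a homomorphism $D^\sharp\to B_X=W/{\sim}$ colours $D$ in such a way that every coloured cell matched in $D$ is matched in $W$. Item 2 is Lemma 3.5. □

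**Lemma 3.7.** *Let $Y$ be a block of $\mathsf{Cons}$. A set $\Lambda$ of blocks of $\mathsf{Neg}$ covers $\mathsf{Neg}\cap Y$ iff, for every block $Z$ of $\mathsf{Neg}$, some $X\in\Lambda$ satisfies $G_Z\cap G_Y\subseteq G_X$ and $B_Z\times B_Y\to B_X$.*

*Proof.* ($\Leftarrow$) This follows from Lemma 3.6(1).

($\Rightarrow$) Let $J$ be a dense lift of $B_Z\times B_Y$ of girth greater than $k$. By Lemma 3.6(2), the instance $(G_Z\cap G_Y)\cup J^\flat$ lies in $Z\cap Y$, and hence in some $X\in\Lambda$. This gives the inclusion and $J\to B_X$. Since $J$ forces $B_Z\times B_Y$, the claim follows. □

For each block $Y$ of $\mathsf{Cons}$, we can therefore compute an inclusion minimal cover $\Lambda(Y)$. For $X\in\Lambda(Y)$, let $H_{X,Y}$ be the core of the exponential $B_X^{B_Y}$, so that

$$I\to H_{X,Y}\quad\text{iff}\quad I\times B_Y\to B_X.$$

We call these cores the *templates* of $Q$.

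**Proposition 3.8.** *An ABox $D\in\mathsf{Cons}$ lies in $\mathsf{Neg}$ iff, for every block $Y$ of $\mathsf{Cons}$, some $X\in\Lambda(Y)$ satisfies $\mathsf{gr}(D)\cap G_Y\subseteq G_X$ and $D^\sharp\to H_{X,Y}$. Consequently, $Q$ is rewritable if all templates have finite duality, and answering $Q$ is polynomial if no template is hard.*

*Proof.* ($\Rightarrow$) Let $D$ lie in the block $Z$ of $\mathsf{Neg}$. Given $Y$, take $X$ from Lemma 3.7. The inclusion holds, and $D^\sharp\to B_Z\to H_{X,Y}$.

($\Leftarrow$) Choose $Y$ containing $D$. Then $\mathsf{gr}(D)\subseteq G_X$ and $D^\sharp\to D^\sharp\times B_Y\to B_X$, so $D\in X$.

Under finite duality, each failure of one of the finitely many tests is witnessed by boundedly many facts of $D$. This gives rewritability. The last claim follows from Proposition 2.2. □

### 3.4 Simulating Reachability and Satisfiability

We now translate networks back into consistent ABoxes. Fix a template $H=H_{X,Y}$. By minimality of $\Lambda(Y)$, some $D_0\in X\cap Y$ lies in no other member of $\Lambda(Y)$.

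Fix also a network $K$ and a dense lift $K'$ of $K\times B_Y$ of girth greater than $k$. Given a homomorphism $\kappa:I\to K$, define a lift $\hat I$ of $I\times B_Y$ as follows. A tuple of elements $(a,y,i)$ is an edge if its projection is an edge of $I\times B_Y$ and its image under $(a,y,i)\mapsto(\kappa(a),y,i)$ is an edge of $K'$. This lift is dense and maps to $K'$. Keeping the anonymous elements of the two parts disjoint, put

$$\Delta(I)=D_0\cup\hat I^\flat .$$

**Lemma 3.9.** *We always have $\Delta(I)\in\mathsf{Cons}$. If $I\not\to H$, then $\Delta(I)\notin\mathsf{Neg}$. If $I\to H$ and $\hat I$ has girth greater than $k$, then $\Delta(I)\in\mathsf{Neg}$.*

*Proof.* By Lemma 3.6(2), $(K')^\flat\in Y$. Pulling back its colouring gives $\hat I^\flat\in Y$, and hence $\Delta(I)\in Y$.

If $\Delta(I)\in\mathsf{Neg}$, it lies in a member of $\Lambda(Y)$. That member contains $D_0$, so it is $X$. Thus $\hat I\to B_X$, and density gives $I\times B_Y\to B_X$, that is, $I\to H$.

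If $I\to H$, then $\hat I\to I\times B_Y\to B_X$. Under the girth assumption, Lemma 3.6(2) gives $\Delta(I)\in X$. □

A *marked graph* is a finite undirected graph, possibly with loops, in which some vertices are sources and some are targets. It is *linked* if a path, possibly of length zero, joins a source to a target. The network in the next proof adapts the product-with-a-path construction of Larose et al. (2007).

**Proposition 3.10.** *Suppose that some template lacks finite duality. Then there are an ABox $D_0$, a finite set $F$, and finite sets of atoms $\mathsf{Src}(v)$, $\mathsf{Tgt}(v)$, $\mathsf{Lnk}(v,w)$, whose arguments are constants or pairs of a displayed parameter and an element of $F$, with the following property. For every marked graph $G$, the ABox*

$$\Phi(G)=D_0\ \cup\bigcup_{v\text{ source}}\mathsf{Src}(v)\ \cup\bigcup_{v\text{ target}}\mathsf{Tgt}(v)\ \cup\bigcup_{\{v,w\}\text{ edge}}\mathsf{Lnk}(v,w)$$

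*lies in $\mathsf{Cons}$, and it lies in $\mathsf{Neg}$ iff $G$ is not linked.*

*Proof.* Let $H$ be such a template. The network $I_G$ has the elements $(v,a,b)$, where $v$ is a vertex and $a,b\in H$. It has an edge $R((v_1,a_1,b_1),\dots,(v_r,a_r,b_r))$ in three cases:

- (i) all $v_j$ are the same source, and $R(\vec a)$ holds in $H$;
- (ii) all $v_j$ are the same target, and $R(\vec b)$ holds in $H$;
- (iii) all $v_j$ lie on one edge of $G$, and both $R(\vec a)$ and $R(\vec b)$ hold in $H$.

Let $K$ be this network for a single looped vertex that is both a source and a target, and let $\kappa$ forget $v$. Then $\Phi(G)=\Delta(I_G)$ has the required form and lies in $\mathsf{Cons}$.

Suppose that $G$ is not linked. Then $G$ maps to the graph $G_0$ consisting of a looped source and a separate looped target, and this induces a homomorphism $\Phi(G)\to\Phi(G_0)$. The network $I_{G_0}$ maps to $H$, using the coordinate $a$ at the source and $b$ at the target. Its lift is a disjoint union of two subnetworks of $K'$, so it has girth greater than $k$. By Lemma 3.9, $\Phi(G_0)\in\mathsf{Neg}$, and hence $\Phi(G)\in\mathsf{Neg}$.

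Suppose that $v_0,\dots,v_\ell$ is a path from a source to a target. By Proposition 2.1, some critical obstruction $O$ of $H$ has elements $y,z$ at distance at least $\ell+2$. Take homomorphisms $h_0:O-z\to H$ and $h_1:O-y\to H$, and extend them arbitrarily to the missing element. Send $x\in O$ to

$$(v_j,h_0(x),h_1(x)),\qquad j=\min\{\ell,\max\{0,\mathrm{dist}(y,x)-1\}\}.$$

Edges containing $y$ are preserved by (i), and edges containing $z$ by (ii). All other edges are preserved by (iii), or by (i) if $\ell=0$. Thus $O\to I_G$, so $I_G\not\to H$, and Lemma 3.9 applies. □

**Proposition 3.11.** *Suppose that some template is hard. Let $\varphi$ be a CNF formula whose clauses have one to three literals on distinct variables, and in which each variable occurs at most five times. One can compute in polynomial time ABoxes $D_0$ and $D_e$, for the clauses $e$ of $\varphi$, such that for every $\psi\subseteq\varphi$ the ABox $D_0\cup\bigcup_{e\in\psi}D_e$ is consistent, and entails $Q$ iff $\psi$ is unsatisfiable.*

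*Proof.* Let $H$ be a hard template. For each variable $x$, take elements $(x,f)$ with $f\in H^{\{0,1\}}$. For each clause $e$, let $L_e$ be the set of satisfying assignments to its variables, and take elements $(e,g)$ with $g\in H^{L_e}$.

For a variable $x$ of $e$, let $\pi:L_e\to\{0,1\}$ be evaluation at $x$. Map the elements of $e$ and $x$ to $H^{L_e}$ by $(e,g)\mapsto g$ and $(x,f)\mapsto f\circ\pi$. Make a tuple of these elements an edge whenever its image is an edge of $H^{L_e}$. Let $I_\psi$ consist of the edges arising from the clauses of $\psi$.

We claim that $I_\psi\to H$ iff $\psi$ is satisfiable. A satisfying assignment $\nu$ gives the homomorphism $(x,f)\mapsto f(\nu(x))$, $(e,g)\mapsto g(\nu|_e)$.

Conversely, a homomorphism restricts to polymorphisms $h_x$ and $h_e$. Their diagonals are automorphisms because $H$ is a core. Let $s_x$ and $s_e$ be their deciding coordinates after composing with the inverses of these automorphisms.

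Fix $x$ in $e$ and $f\in H^{\{0,1\}}$. By the definition of the edges, changing the value of $h_e$ at the single point $f\circ\pi$ to $h_x(f)$ gives another polymorphism $h'$. Two permutations cannot differ at exactly one point, so $h'$ and $h_e$ have the same diagonal $\delta$. Taking $f$ constant shows that $h_x$ has diagonal $\delta$ too. Moreover, $\delta^{-1}h'$ has deciding coordinate $s_e$, since polymorphisms with different deciding coordinates differ at two or more points.

Now take $f$ with $f(0)\in U_0$ and $f(1)\in U_1$. The element $\delta^{-1}h_x(f)=\delta^{-1}h'(f\circ\pi)$ lies in both $U_{s_x}$ and $U_{\pi(s_e)}$. Hence $s_x=\pi(s_e)$, and $x\mapsto s_x$ satisfies $\psi$. This proves the claim.

The network $I_\varphi$ has bounded degree. We can therefore label its elements greedily, from a fixed finite set, so that distinct elements at distance at most $k$ get distinct labels. Let $K$ be the network with all possible edges on the labels, and let $\kappa$ be the labelling. The elements of a cycle of length at most $k$ in $\hat I_\varphi$ would map injectively to $K'$, so there is no such cycle. Put $D_e=\hat I_{\{e\}}^{\,\flat}$ and apply Lemma 3.9 to $I_\psi$. Since $K'$ is independent of $\varphi$, the construction takes polynomial time. □

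If Proposition 3.10 applies, long paths show that $Q$ is not rewritable. It has no first-order rewriting either, as this would define undirected reachability in first-order logic. We call a non-rewritable $Q$ *hard* if one of its templates is hard, and *moderate* otherwise.

**Corollary 3.12.** *$Q$ is rewritable iff all its templates have finite duality. One can decide whether $Q$ is rewritable, moderate, or hard. Answering $Q$ is polynomial in the first two cases and coNP-hard in the third.*

## 4. Complexity for Mappings of Width at Most One

We now establish the trichotomy. Table 4.1 also includes the results of Section 5.

| $Q$ | Answering | $\subseteq$-REL, width $\le1$ | $\subseteq$-REL, width $\ge2$ |
|---|---|---|---|
| rewritable | first-order | in PTime with a consistency oracle | in PTime with a consistency oracle |
| moderate | in PTime | NP-complete | undecidable |
| hard | coNP-complete | $\Sigma_2^{\mathsf P}$-complete | undecidable |

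Table 4.1: Data complexity for each fixed OMQ, in the worst case over mappings and abducible signatures.

### 4.1 Rewritable Queries

The argument of Calvanese et al. (2013) extends directly to mappings of any width.

**Theorem 4.1.** *If $Q$ is rewritable, then for every mapping and signature, EXIST, REL, NEC, REC, and their $\subseteq$- and $\leq$-variants are decidable in polynomial time with an oracle for consistency with $\mathcal T$.*

*Proof.* Let $b$ be as in Definition 2.1, and let rule bodies have at most $b'$ atoms. Every explanation contains one with at most $bb'$ facts. Up to renaming new values, there are polynomially many such candidates. Any candidate can be tested using the oracle and the rewriting. This solves all tasks except REL, which is EXIST for $S\cup\{\alpha\}$. □

The oracle is unnecessary when consistency is tractable, as it is in *DL-Lite* and $\mathcal{EL}$.

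### 4.2 Small Witnesses

An explanation can be made small by merging new values of equal type (Koopmann, 2021). This does not work for witnesses, since merging may create a query match that makes $\alpha$ redundant. We therefore split values before merging them, and afterwards remove the short cycles created by the merge.

**Proposition 4.2.** *Fix $Q$, $\Sigma$, and a mapping of width at most one. For every database $S$, fact $\alpha$, and explanation $\mathcal E$, there is an explanation $\mathcal E'$ of size polynomial in $|S|$ such that $\alpha\in\mathcal E'$ iff $\alpha\in\mathcal E$, and $\mathcal E'$ is a witness for $\alpha$ if $\mathcal E$ is.*

*Proof.* We use the source-level pattern classes of Proposition 3.2. Enlarge $C$ by the values of $S$ and $\alpha$. The palettes and $k$ remain fixed. There are polynomially many cells, and a fixed number $w$ bounds the number of variables and constants in each. Let $m$ be the size of the palette for non-entailment.

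Colour $W=S\cup\mathcal E$ by pairs. The first component is a good colouring for consistency. If $\mathcal E$ is a witness, the second is a good colouring of $W\setminus\{\alpha\}$ for non-entailment. Otherwise it is arbitrary.

(SPLITTING) For a network $I$, let $\mathsf{sp}(I)$ have the elements $(v,Z)$, where $Z$ is a non-empty set of at most $m$ edges containing $v$. For every edge $e=R(v_1,\dots,v_r)$ of $I$, include all edges $R((v_1,Z_1),\dots,(v_r,Z_r))$ with $e\in Z_1\cap\dots\cap Z_r$. Clearly $\mathsf{sp}(I)\to I$.

We show that $\mathsf{sp}(I)$ forces $I$. Take an $m$-colouring of $\mathsf{sp}(I)$ and an element $v$. There is a colour $\gamma$ such that every edge containing $v$ belongs to some $Z$ with $(v,Z)$ coloured $\gamma$. Otherwise, choose for each colour $\gamma$ an edge $e_\gamma$ for which this fails, and collect these at most $m$ edges in a set $Z$. Then $(v,Z)$ can have no colour. Give each $v$ such a colour $\gamma$. Every edge of $I$ now has a copy in $\mathsf{sp}(I)$ with the same colours.

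Let $c_j(v)$ be the set of constants in the relation symbols along walks of at most $j$ edges starting at $v$, with $c_0(v)=\emptyset$. A walk from $(v,Z)$ projects to a walk whose first edge is in $Z$. Hence, if $|c_j|\le t$ throughout $I$, then $|c_{j+1}|\le mw(1+t)$ throughout $\mathsf{sp}(I)$. In $I_k=\mathsf{sp}^k(W^\sharp)$, the sets $c_k(v)$ therefore have size bounded independently of $S$ and $\mathcal E$.

(MERGING) Let $W_1=\mathsf{gr}(W)\cup I_k^\flat$, coloured through its projection to $W$. Its profile is at most that of $W$. A cell is connected and has at most $k$ atoms, so the type of $v$ in $W_1$ mentions only constants in $c_k(v)$. There are polynomially many choices for this set and boundedly many types for each choice. Thus $W_1/{\sim}$ has polynomial size.

(LIFTING) By Lemma 3.4, $W_1/{\sim}$ has a dense lift $J$ of polynomial size and girth greater than $k$. Put

$$\mathcal E'=\mathsf{gr}(\mathcal E)\cup J^\flat,\qquad W_2=S\cup\mathcal E'.$$

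The set $\mathcal E'$ has polynomial size, and it agrees with $\mathcal E$ on the ground fact $\alpha$. By Lemma 3.5, $W_2$ has a colouring whose profile is at most that of $W$. Considering cells with one atom shows that $J^\flat$ uses only predicates of non-ground facts of $W$, and these are in $\Sigma$. By Lemma 3.3, $W_2$ is consistent. If $\mathcal E$ is a witness, the same lemma shows that $W_2\setminus\{\alpha\}$ does not entail $Q$.

Finally, $J$ forces $W_1/{\sim}$, which forces $I_k$, which forces $W^\sharp$. A good colouring of $W_2$ for non-entailment would thus give a colouring of $W$ with a smaller or equal profile. By Lemma 3.3, $W$ would not entail $Q$, a contradiction. So $W_2$ entails $Q$. □

### 4.3 Deciding Existence, Relevance, and Necessity

**Theorem 4.3.** *Let $\mathsf K$ be NP if $Q$ is moderate, and $\Sigma_2^{\mathsf P}$ if $Q$ is hard.*

1. *For every mapping of width at most one and every signature, $\subseteq$-REL, EXIST, REL, and the complement of NEC are in $\mathsf K$.*
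2. *For some mapping of width zero and some signature, $\subseteq$-REL is $\mathsf K$-hard. If some ABox is inconsistent with $\mathcal T$, then so are the other three problems.*

*Proof.* (MEMBERSHIP) By Proposition 4.2, we can guess an explanation of polynomial size that contains or omits $\alpha$ as required. We also guess good colourings that certify consistency and, for $\subseteq$-REL, non-entailment without $\alpha$. It remains to check entailment on a consistent ABox. This is in coNP by Proposition 3.2, and it is polynomial if $Q$ is moderate.

(HARDNESS) Let $D_!$ be an inconsistent ABox if there is one, and otherwise any ABox that entails $Q$. In both cases it entails $Q$. Take $\Sigma=\{\mathsf{On}\}$ and the mapping

$$\begin{aligned}
\mathsf{On}(g)\wedge P^*(g,\vec x)&\to P(\vec x)&&\text{for each predicate }P\text{ of }Q,\\
\mathsf{On}(g)\wedge\mathsf{On}(g')\wedge\mathsf{Clash}(g,g')&\to\beta&&\text{for each }\beta\in D_!.
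\end{aligned}$$

The database stores an ABox for each *switch* $g$ in the relations $P^*$, and it lists the clashing pairs of switches. Each reduction below has a master switch $g_0$ that clashes with nothing. Every clash-free set of switches will give a consistent ABox, which entails $Q$ only if the set contains $g_0$.

Under these conditions, $\alpha=\mathsf{On}(g_0)$ has a witness iff some clash-free set of switches entails $Q$. Indeed, a set with a clash entails $Q$ even without $\alpha$. If $D_!$ is inconsistent, the same condition is equivalent to the existence of an explanation, to the relevance of $\alpha$, and to the non-necessity of $\mathsf{On}(g)$ for an unused value $g$.

For moderate $Q$, we reduce from satisfiability of clauses $e_1,\dots,e_n$, using Proposition 3.10. The master switch stores $D_0\cup\mathsf{Src}(v_0)\cup\mathsf{Tgt}(v_n)$. Each occurrence of a literal in $e_i$ is a switch that stores $\mathsf{Lnk}(v_{i-1},v_i)$. Occurrences of complementary literals clash. A clash-free set entails $Q$ iff it contains $g_0$ and a literal from every clause. Such a set exists iff the formula is satisfiable.

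For hard $Q$, we reduce from the following $\Sigma_2^{\mathsf P}$-complete problem: given a 3CNF formula $\varphi(\vec x,\vec y)$, does some assignment to $\vec x$ make it unsatisfiable? We may assume that every variable occurs at most three times. To achieve this, replace its occurrences by copies joined in a cycle of implications, and keep only one copy of each variable of $\vec x$ in $\vec x$.

Apply Proposition 3.11 to $\varphi$ together with new unit clauses $x$ and $\neg x$ for all $x\in\vec x$. The master switch stores $D_0\cup\bigcup_{e\in\varphi}D_e$. Each new unit clause $e$ is a switch that stores $D_e$, and complementary units clash. A clash-free set of units is satisfiable, so it does not entail $Q$ without $g_0$. With $g_0$, it entails $Q$ iff its partial assignment makes $\varphi$ unsatisfiable. Every total extension of such an assignment has the same property, which completes the reduction. □

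## 5. Undecidability for Mappings of Width Two

With identifiers built from pairs, a mapping can describe the configurations of a two-counter machine. We let the explanation supply a path on which the counters move. The difficulty is that Proposition 3.10 only provides *undirected* reachability, so the supplied path may change direction arbitrarily. We overcome this by straightening the path in a vector space.

### 5.1 Encoding Counter Machines

Fix a deterministic two-counter machine, with initial state $p_0$, for which halting from the counter values $(n,0)$ is undecidable (Minsky, 1967). It is then also undecidable whether the counters stay *bounded* in this run. Indeed, an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats a configuration.

The source predicates are $\mathsf{Next}$, $\mathsf{Go}$, $\mathsf{First}$, $\mathsf{In}$, and $\mathsf{Last}$. Let $\mathsf s$ and $\mathsf t$ be distinct values. Using further distinct values $d_i$, we encode the input as

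$$S_n=\{\mathsf{First}(d_0),\mathsf{In}(d_0,d_1),\dots,\mathsf{In}(d_{n-1},d_n),\mathsf{Last}(d_n)\}.$$

Each database $W$ defines two marked graphs whose vertices are terms. The graph $G^+(W)$ joins $\mathsf{pos}(x)$ and $\mathsf{pos}(x')$ whenever $\mathsf{Next}(x,x')\in W$. Its target is $\mathsf{pos}(\mathsf t)$, and $\mathsf{pos}(\mathsf s)$ is a source if $\mathsf{Go}(\mathsf s)\in W$.

The graph $G^-(W)$ is given by the rules below. Unconstrained variables range over the set $V$ consisting of $\mathsf s$, $\mathsf t$, and the values in $\mathsf{Next}$-facts.

1. If $\mathsf{Next}(x,x')$ and $\mathsf{Next}(y,y')$, join $\mathsf{lo}(x,y)$ to $\mathsf{lo}(x',y')$, and join $\mathsf{hi}(x,y)$ to $\mathsf{hi}(x',y')$.
2. The vertices $\mathsf{lo}(\mathsf s,\mathsf s)$ and $\mathsf{hi}(\mathsf t,\mathsf t)$ are sources. If $\mathsf{Next}(y,y')$, then $\mathsf{lo}(\mathsf s,y')$ and $\mathsf{hi}(\mathsf t,y)$ are targets.
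3. If $\mathsf{In}(d,d')$ and $\mathsf{Next}(x,x')$, join $\mathsf{load}(d,x)$ to $\mathsf{load}(d',x')$. If $\mathsf{Last}(d)$, join $\mathsf{load}(d,x)$ to $p_0(x,\mathsf s)$.
4. If $\mathsf{First}(d)$, then $\mathsf{load}(d,\mathsf s)$ is a source. If $\mathsf{In}(d,d')$, then $\mathsf{load}(d,\mathsf t)$ is a target.
5. Suppose that state $p$ increments the first counter and moves to $p'$. If $\mathsf{Next}(x,x')$, join $p(x,y)$ to $p'(x',y)$. Every $p(\mathsf t,y)$ is a target.
6. Suppose that $p$ moves to $p'$ when the first counter is zero, and otherwise decrements it and moves to $p''$. Join $p(\mathsf s,y)$ to $p'(\mathsf s,y)$. If $\mathsf{Next}(x,x')$, join $p(x',y)$ to $p''(x,y)$.

Instructions for the second counter are treated symmetrically. Rules 1 and 2 detect walks that pass below $\mathsf s$ or above $\mathsf t$. Rules 3–6 detect counter overflow.

**Lemma 5.1.** *The run from $(n,0)$ is bounded iff there is a database $W\supseteq S_n$ such that $G^+(W)$ is linked and $G^-(W)$ is not.*

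*Proof.* ($\Rightarrow$) Let $N$ exceed all counter values in the run. Add to $S_n$ the fact $\mathsf{Go}(\mathsf s)$ and a simple directed $\mathsf{Next}$-path of length $N$ from $\mathsf s$ to $\mathsf t$. Then $G^+$ is linked.

The sources of Rule 2 reach only vertices with two equal arguments. None of these is a target, since $\mathsf s$ has no predecessor and $\mathsf t$ has no successor.

Orient the edges of Rules 3, 5, and 6 as written. Every vertex has at most one outgoing edge, and targets have none. In such a graph, a vertex connected to a target reaches it by a directed path. The directed path from $\mathsf{load}(d_0,\mathsf s)$ loads $n$ and then follows the run. It never has $\mathsf t$ as an argument, so it meets no target.

($\Leftarrow$) Let $\chi(v)\in\mathbb F_2$ be $1$ if $v$ is connected to a source in $G^-(W)$, and $0$ otherwise. Then $\chi$ is $1$ on sources, $0$ on targets, and equal at the two ends of each edge.

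Regard $V$ as a basis of the vector space $\mathbb F_2^V$. Write $X\rightsquigarrow X'$ if $(X,X')$ is a sum of pairs $(x,x')$ with $\mathsf{Next}(x,x')\in W$. Extend $\chi(\mathsf{lo}(\cdot,\cdot))$, $\chi(\mathsf{hi}(\cdot,\cdot))$, and each $\chi(p(\cdot,\cdot))$ bilinearly, and each $\chi(\mathsf{load}(d,\cdot))$ linearly.

The three properties of $\chi$ persist when Rules 1–6 are read with vectors in place of elements of $V$ and with $\rightsquigarrow$ in place of $\mathsf{Next}$. For example, if $(X,X')=\sum_i(x_i,x_i')$ and $(Y,Y')=\sum_j(y_j,y_j')$ are sums of $\mathsf{Next}$-pairs, then

$$\chi(\mathsf{lo}(X,Y))=\sum_{i,j}\chi(\mathsf{lo}(x_i,y_j))=\sum_{i,j}\chi(\mathsf{lo}(x'_i,y'_j))=\chi(\mathsf{lo}(X',Y')).$$

The other edge rules follow by the same expansion. A target expands into a sum of zeros, and the sources are unchanged.

Since $G^+(W)$ is linked, there is a walk from $\mathsf s$ to $\mathsf t$ that follows $\rightsquigarrow$ forwards or backwards at each step. Take a shortest such walk in the whole vector space. Let $a_1,\dots,a_r$ be the lengths of its maximal segments of constant direction. We show that it consists of a single forward segment.

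CLAIM 1: *The first and last segments go forwards.* If $Z\rightsquigarrow\mathsf s$, then $\mathsf{lo}(\mathsf s,\mathsf s)$ is both a source and a target. If $\mathsf t\rightsquigarrow Z$, the same holds for $\mathsf{hi}(\mathsf t,\mathsf t)$. Both are impossible.

CLAIM 2: *If $r>1$, then $a_2\le a_1$ and $a_{r-1}\le a_r$.* Suppose that $a_2>a_1$. Then there are vectors with $\mathsf s\rightsquigarrow^{a_1}P$ and $Z\rightsquigarrow Y\rightsquigarrow^{a_1}P$. Rules 1 and 2 give

$$1=\chi(\mathsf{lo}(\mathsf s,\mathsf s))=\chi(\mathsf{lo}(P,P))=\chi(\mathsf{lo}(\mathsf s,Y))=0.$$

The second inequality follows symmetrically, using $\mathsf{hi}$.

CLAIM 3: *There is no $i$ with $1<i<r$ and $a_{i-1}\ge a_i\le a_{i+1}$.* Suppose otherwise, and let $a=a_i$. The relation $\rightsquigarrow^a$ is a linear subspace. Adding three pairs therefore shows that

$$X\rightsquigarrow^aX',\quad Y\rightsquigarrow^aX',\quad Y\rightsquigarrow^aY'\quad\text{imply}\quad X\rightsquigarrow^aY'.$$

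Segment $i$, together with the $a$ steps on either side of it, can thus be replaced by $a$ steps. This contradicts the choice of the walk.

If $r>1$, then $r\ge3$ by Claim 1. Starting from $a_1\ge a_2$, Claim 3 yields $a_2>a_3>\dots>a_r$, contrary to Claim 2. Hence the walk has the form

$$\mathsf s=X_0\rightsquigarrow X_1\rightsquigarrow\dots\rightsquigarrow X_N=\mathsf t .$$

By Rules 3 and 4, $\chi(\mathsf{load}(d_i,X_i))=1$ for all $i\le\min\{n,N\}$. If $n>N$, one of these vertices is a target. So $n\le N$ and $\chi(p_0(X_n,X_0))=1$.

By induction along the run, every configuration $(p,i,j)$ satisfies $i,j\le N$ and $\chi(p(X_i,X_j))=1$. For the inductive step, Rules 5 and 6 carry the value $1$ to the next configuration, unless a counter with value $N$ is incremented. In that case $p(X_i,X_j)$ would be a target, which is impossible. So the run is bounded. □

### 5.2 Deciding Relevance

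**Theorem 5.2.** *For every OMQ $Q$ with an $\mathcal{ALCHI}$ TBox, the following are equivalent.*

1. *$Q$ is rewritable.*
2. *$\subseteq$-REL is decidable for every mapping and every signature.*
3. *$\subseteq$-REL is decidable for every mapping of width at most two, with all source predicates abducible.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose that $Q$ is not rewritable. By Corollary 3.12, Proposition 3.10 provides $\Phi$. There is a mapping of width two with

$$\mathcal M(W)=\Phi\bigl(G^+(W)\cup G^-(W)\bigr).$$

To obtain it, combine each rule for an edge, a source, or a target with each atom of $\mathsf{Lnk}$, $\mathsf{Src}$, or $\mathsf{Tgt}$, respectively. For a vertex symbol $p$ and $u\in F$, write the individual $(p(\vec x),u)$ as $f_{p,u}(\vec x)$. A variable ranging over $V$ is handled by four rules, in which it is $\mathsf s$, is $\mathsf t$, or occurs in the first or second position of a $\mathsf{Next}$-atom. Rules with empty bodies produce $D_0$.

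Every database is consistent under $\mathcal M$. Let $\alpha=\mathsf{Go}(\mathsf s)$. Removing $\alpha$ leaves $G^-$ unchanged and deprives $G^+$ of its source. So $\mathcal E$ is a witness for $\alpha$ over $S_n$ iff $G^+(S_n\cup\mathcal E)$ is linked and $G^-(S_n\cup\mathcal E)$ is not. By Proposition 3.1 and Lemma 5.1, $\alpha$ is $\subseteq$-relevant iff the run from $(n,0)$ is bounded, which is undecidable. □

The theorem applies already to the one-axiom $\mathcal{EL}$ TBox and the query of Example 3.1.

### 5.3 Existence of Explanations

In the proof above, minimality is what prevents $G^-$ from being linked. Consistency can play the same role. We say that *inconsistency is rewritable* if the minimal ABoxes inconsistent with $\mathcal T$ have bounded size.

**Theorem 5.3.** *Let $q=A(c)$ be an instance query, and suppose that neither $Q$ nor inconsistency is rewritable. Then EXIST is undecidable for some mapping of width two, with all source predicates abducible.*

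*Proof.* Apply Propositions 3.8 and 3.10 a second time, with the consistent ABoxes in the role of $\mathsf{Neg}$ and the class of all ABoxes in the role of $\mathsf{Cons}$. This gives a construction $\Phi'$ such that $\Phi'(G)$ is inconsistent iff $G$ is linked. Rename its individuals apart from $c$ and from those of $\Phi$. As before, define a mapping by

$$\mathcal M(W)=\Phi(G^+(W))\cup\Phi'(G^-(W)).$$

Models of $\mathcal T$ are closed under disjoint union. So $W$ is consistent iff $G^-(W)$ is not linked, and in that case it entails $A(c)$ iff $G^+(W)$ is linked. Lemma 5.1 completes the proof. □

## 6. Discussion

We comment on how far the classification reaches.

### 6.1 Other Ontology Languages

A weaker form of our converse holds in any monotone ontology language with decidable consistency and entailment. If $Q$ violates Definition 2.1, then $\subseteq$-REL for the switch mapping of Theorem 4.3 is not polynomial unless FPT = W[1].

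To see this, take an instance of the multicoloured clique problem with $\ell$ classes. By exhaustive search, find a minimal consistent ABox that entails $Q$ and has more than $\ell$ facts. Assign a different fact to each class and the remaining facts to the master switch. Each vertex is a switch that stores the fact of its class, and non-adjacent vertices from different classes clash. The master switch is then $\subseteq$-relevant iff there is a multicoloured clique.

### 6.2 Remaining Cases

We classify OMQs by their worst mapping. We do not classify individual pairs of an OMQ and a mapping, and a non-rewritable query may well be easy under a particular mapping. For non-rewritable queries, we also leave open the exact complexity of the cardinality minimal tasks, and the status of EXIST at width two outside the hypotheses of Theorem 5.3.

## 7. Related Work

Our reasoning tasks, and the argument behind Theorem 4.1, are due to Calvanese et al. (2013). Du, Wang, and Shen (2014) use rewritability as a sufficient condition for tractable abduction. Baader, Bienvenu, Lutz, and Wolter (2016) study the closely related query emptiness problem. Building on it, Koopmann (2021) shows that existence of flat explanations with new individuals is ExpTime-complete for $\mathcal{EL}_\bot$, coNExpTime-complete for $\mathcal{ALCI}$, and undecidable for $\mathcal{ALCF}$, with the ontology as part of the input. His construction already yields explanations of polynomial size for a fixed ontology. What Proposition 4.2 adds is the preservation of relevance for UCQs.

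Ceylan et al. (2020) study negative answers under existential rules, with hypotheses drawn from a given finite set. Bienvenu, Figueira, and Lafourcade (2026) study the relevance of facts within a given database. Comer and Tannen (2026) compute minimum repairs for missing answers to a fixed semi-positive Datalog query in polynomial time. That problem involves neither consistency with an ontology nor the relevance of a designated fact.

The classification of individual ontologies and queries through constraint satisfaction originates with Lutz and Wolter (2017) and Bienvenu et al. (2013). Sections 3.2 and 3.3 adapt the passage from forbidden patterns to finite templates of Feder and Vardi (1998), which Feier, Kuusisto, and Lutz (2019) used to decide rewritability. The use of exponentials for promises on the input appears in the work of Guzmán-Pro and Martin (2025). Larose and Tesson (2009) showed that finite templates without finite duality are hard for logarithmic space. Proposition 3.10 gives a version of this fact that a mapping can express and that preserves consistency.

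Relevance is related to non-containment of queries, and containment of Datalog programs is undecidable (Shmueli, 1993). This suggests undecidability for ontologies that can simulate Datalog through a mapping. Theorem 5.2 covers every non-rewritable query, including those that express nothing beyond undirected reachability. For this reason, our reduction uses only reversible rules, in the style of symmetric Datalog (Egri, Larose, & Tesson, 2007).

## 8. Conclusions

We have classified all $\mathcal{ALCHI}$ ontology-mediated queries by the worst-case complexity of relevance for subset minimal explanations over data sources. First-order rewritability on consistent data is exactly the condition under which this task is decidable for all mappings. If consistency is tractable and PTime differs from NP, it is also exactly the condition under which the task is tractable for all function-free mappings and signatures. For every other query, the task is NP-complete or $\Sigma_2^{\mathsf P}$-complete in the worst case at width one, and undecidable at width two.

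It would be useful to identify restrictions on composite identifiers that restore decidability. Allowing them only for objects that take no part in recursive reasoning is a natural candidate.
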